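# Learning the Optimal Recommendation without a User Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification by a recommender system that sees only the accept/reject decisions of a user who is still learning her own preferences. The existing fixed-confidence guarantee for this problem requires the system to know how wide the user's confidence intervals are. We replace this knowledge by two qualitative axioms: the user 1) never rejects her empirical favorite; 2) does not quit an item after a streak of rewards whose average beats all her alternatives. We give one algorithm that errs with probability at most $\delta$ against every such user. For a nonparametric family of users and Gaussian rewards, we determine the optimal asymptotic cost of this guarantee, and our algorithm attains it. Against a UCB1-type user with exploration parameter $\alpha$, the cost is $\delta^{-\kappa/\alpha+o(1)}$ recommendations, where $\kappa$ is given by the ladder epochs of a Gaussian random walk. The constant $\kappa$ tends to $4$ for small gaps and grows quadratically in the *largest* gap, so very poor items are the hardest to rule out. Without the second axiom, the same user can force $\exp(\Omega(1/\delta))$ recommendations.

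## 1 Introduction

A recommender system infers what a user likes from what she chooses. When the user is new to the items, her choices reflect a few noisy experiences, and a rejection may mean only that she was unlucky. Yao et al. (2022a) formalized this difficulty. Their user keeps a confidence interval for every item, rejects an item whose interval lies below another one, and never reports her rewards. Their algorithm, BAIR, identifies the best item with confidence $1-\delta$ in $O(\delta^{-1/\alpha})$ recommendations, where $\alpha$ scales the user's intervals.

This guarantee is borrowed from the user. BAIR waits for $(2K/\delta)^{1/\alpha}/\rho_0$ acceptances, where $K$ is the number of items and $\rho_0$ is a second user parameter. By then her intervals are wide enough for a rejection to be trusted. A system that cannot see rewards, however, is unlikely to know $\alpha$, $\rho_0$, or the formula they enter. This raises a basic question: *can a system certify a learning user's best item without knowing how reliable she is?*

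At first sight it cannot. A hasty user facing a small gap and a careful user facing a large gap give up on an item after the same number of trials, and only the second should be believed.

We show that a certificate can be obtained from a different signal. Whenever the user gives a rejected item another chance, the system recommends it until she quits again. If she stays with a winner, she quits only when the fresh rewards fall short of her best alternative. For the best item, this essentially requires a driftless random walk to become negative, and the time that takes has a universal, heavy-tailed law. A long sequence of short runs is therefore evidence against the item, however the user forms her intervals. Our results are as follows.

1. One algorithm has error probability at most $\delta$ against all users satisfying two axioms. Their intervals may be invalid, item-specific, and dependent on the hidden rewards (Theorem 1).
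2. With Gaussian rewards, the same algorithm is asymptotically optimal for every gap profile and every user in a nonparametric family. We identify the exact constant, which for UCB1-type users is the exponent of $1/\delta$ (Theorems 1 and 2).
3. The second axiom cannot be dropped. In the model of Yao et al. with unknown parameter ranges, the cost is exponential in $1/\delta$ (Theorem 3).

**Related Work.** The closest work is Yao et al. (2022a), whose protocol we keep. They also prove a lower bound with exponent $1/\alpha$ on instances that depend on $\delta$. Their sequel (2022b) treats linear utilities under quantitative bounds on the user's estimation error. With observed rewards and no rejections, $\Theta(\log(1/\delta))$ samples are needed (Garivier and Kaufmann, 2016).

A second direction infers preferences by watching or assisting a learner (Chan et al., 2019). Guo et al. (2022) estimate rewards from a demonstrator whose algorithm is known, and they ask what is possible when it is not. Abdel Sadek et al. (2026) bound prediction error in terms of the learner's regret or convergence rate. Petriconi et al. (2026) recover the internal estimates of a class of randomized learners. These works do not give a fixed-confidence stopping rule for a learner of unknown quality.

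Several of our tools have precedents. Staying with a winner is a classical bandit principle (Robbins, 1952; Berry, 1972). Boone (2023) analyzed the exploration episodes of UCB, which last as long as rewards are promising, and Lemma 6 is a random-walk description of the same kind. Challet (2015) built tests on Sparre Andersen's theorem for fully observed samples. We also use the method of mixtures (Robbins, 1970) and a total-positivity argument (Karlin, 1968). What is new is a test that remains valid when an unknown user controls what is observed, together with a proof that it is optimal.

## 2 Modeling Users by Axioms

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. The best arm $*$ is unique, and $\Delta_i=\mu_*-\mu_i$. Each step has three parts.

1. The system recommends an arm.
2. The user accepts or rejects it, based on the past and on private randomness. If she accepts arm $i$, she privately receives $\mu_i+\xi$, with fresh noise $\xi$.
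3. The system sees her decision and nothing else.

Each arm has a fixed noise law that is symmetric, $1$-sub-Gaussian, and has density at most $1$. These laws are unknown and may differ. An instance is *Gaussian* if all of them are $\mathcal N(0,1)$.

Let $n_i$ be the current number of acceptances of arm $i$, and let $N=\sum_i n_i$. Write $\hat\mu_{i,n}$ for the average of its first $n$ rewards and $\hat\mu_i=\hat\mu_{i,n_i}$. Let $\Lambda_i$ be the largest $\hat\mu_j$ among the tried arms $j\ne i$, or $-\infty$ if there is none.

**The axioms.** A user is *consistent* if her behavior always satisfies the following.

- **(A1) Keep the favorite.** If she rejects $i$, then $n_i\ge1$ and $\hat\mu_i\le\Lambda_i$.
- **(A2) Stay with a winner.** If she accepts $i$ at steps $s,\dots,t-1$ and rejects it at step $t>s$, then the average of these $t-s$ rewards is at most $\Lambda_i$.

**Interval users.** An interval user gives each tried arm the bounds $lcb_j=\hat\mu_j-w_j$ and $ucb_j=\hat\mu_j+w_j$. The width $w_j\ge0$ may depend on everything she has seen. An untried arm has bounds $\pm\infty$. She rejects $i$ exactly when $ucb_i\le lcb_j$ for some $j\ne i$. The next lemma, in the spirit of Afriat (1967), shows that up to ties the axioms are the observable content of this rule under one monotonicity condition.

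**Lemma 1.** *Suppose that whenever an arm $i$ is accepted and immediately recommended again, neither $n_iw_i$ nor any $w_j$ with $j\neq i$ decreases. Then the interval user is consistent. Conversely, every finite history satisfying (A1) and (A2) with strict comparisons to $\Lambda_i$ is generated by such widths.*

The users of Yao et al. have $w_j=\sqrt{\Gamma_t/n_j}$, where $\Gamma_t=\max\{0,2\alpha\log(\rho_tN)\}$ and $\rho_t\in[\rho_0,\rho_1]$ may depend on the history. They are consistent whenever $\Gamma_t$ does not fall after an acceptance. This covers constant $\rho_t$ and every nondecreasing function of the acceptance rate, including the choice in their experiments.

**Regular users.** A user who accepts everything is consistent and reveals nothing, so the stopping time must depend on the user. We call an interval user *$(g,\beta)$-regular* if
$$w_j=\big(g(N)/n_j\big)^\beta,$$
where $0<\beta<1$ and $g\ge0$ is nondecreasing and unbounded, with $g(N+1)-g(N)\le N^{-1+o(1)}$. In particular, $g(N)\le N^{o(1)}$. Regular users are consistent by Lemma 1. The *$\alpha$-user* has $\beta=1/2$ and $g(N)=2\alpha\log N$.

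**The objective.** An algorithm is *$\delta$-sound* if, for every instance and every consistent user, it outputs a suboptimal arm with probability at most $\delta$. Let $T_\delta\ge 1$ and $N_\delta$ count its recommendations and acceptances. If it never stops, we set $T_\delta$, $N_\delta$ and $g(N_\delta)$ to $\infty$.

## 3 Learning from Unknown Users' Revealed Preferences

Our algorithm bets that runs will be short. To define the bets, let $Z_1,Z_2,\dots$ be independent standard normal variables. For $\theta\in\mathbb R$, define the ladder epoch and its law by
$$\tau_\theta=\inf\Big\{m\ge1:\sum_{l\le m}(Z_l-\theta)\le0\Big\},\qquad p_\theta(m)=\mathbb P(\tau_\theta=m).$$
We use two classical facts.

- **(F1)** For i.i.d. symmetric atomless steps, the first time the partial sum is nonpositive has law $p_0$. Moreover, $\mathbb E z^{\tau_0}=1-\sqrt{1-z}$ and $\mathbb P(\tau_0>m)\sim(\pi m)^{-1/2}$ (Sparre Andersen, 1953; Feller, 1971, XII.7).
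- **(F2)** For $\theta>0$, $\mathbb P(\tau_{-\theta}=\infty)=1/\mathbb E\tau_\theta>0$ (Feller, 1971, XII.2). The mean ladder height $\theta\,\mathbb E\tau_\theta$ tends to $1/\sqrt2$ as $\theta\downarrow0$ (see Chang and Peres, 1997).

A *bet* is a positive nonincreasing function $\ell$ on the positive integers with $\mathbb E\ell(\tau_0)=1$ and $\|\ell\|:=\sum_m m\ell(m)<\infty$. Let $\mathcal L$ consist of
$$\ell_\theta(m)=\frac{p_\theta(m)}{p_0(m)}\quad(\theta>0\text{ rational}),\qquad h_s(m)=\frac{(1-s^2)^m}{1-s}\quad\Big(s=\tfrac12,\tfrac14,\dots\Big).$$
These are bets by Lemma 2 below and (F1). Fix positive weights $\omega(\ell)$ on $\mathcal L$ that sum to one, and put
$$\epsilon(n)=\sqrt{\tfrac2n\log\tfrac{2Kn(n+1)}{\delta}},$$
which decreases in $n$. For each arm $i$, the algorithm keeps a list of records $(m,\epsilon)$ and the *evidence*
$$E_i=\sum_{\ell\in\mathcal L}\omega(\ell)\prod_{(m,\epsilon)\text{ recorded for }i}\frac{\ell(m)}{1+\epsilon\|\ell\|}.$$

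> **Algorithm 1: Best Arm Identification from run Lengths (BAIL)**
>
> **Input:** $K$ and $\delta\in(0,1)$.
>
> **Initialization:** Recommend each arm once. Set the incumbent $b=1$, the epoch $r=1$, and *ready* = false.
>
> **Repeat** the following *sweep*.
>
> 1. For $i=1,\dots,K$, skipping the current incumbent, give $i$ a *turn*: recommend it until it is rejected or $n_i>n_b$.
>    - If $n_i>n_b$, set $b=i$, increase $r$ by one, erase all records, and set *ready* = false.
>    - Otherwise, if *ready* is true and the turn had $m\ge1$ acceptances, record $(m,\epsilon(n_b-1))$ for $i$.
> 2. If step 1 had no acceptance, recommend $b$ once and set *ready* = true.
> 3. If $E_i\ge2r(r+1)/\delta$ for all $i\ne b$, **output** $b$.

A turn with $m\ge1$ acceptances is a *run* of length $m$. On $k$ runs of total length $n$, the product of the payoffs of $h_s$ is at least
$$\exp\big(ks-\tfrac43ns^2\big).\tag{1}$$
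So, apart from the corrections $\epsilon$, an arm is ruled out once $k^2/n$ is of order $\log(1/\delta)$. The bets $\ell_\theta$ sharpen the constant.

For $\theta>0$ and $\theta'\in\mathbb R$, define
$$D(\theta,\theta')=\sum_mp_\theta(m)\log\frac{p_\theta(m)}{p_{\theta'}(m)},\qquad I(\theta)=\frac{D(\theta,0)}{\mathbb E\tau_\theta},\qquad C^*=\max_{i\ne*}\frac{\Delta_i^{1/\beta}}{I(\beta\Delta_i)}.$$
BAIL's recommendations do not depend on $\delta$, so all its stopping times are defined on one infinite interaction. Our main result is the following.

**Theorem 1.**

*(a) BAIL is $\delta$-sound. Against any consistent user, $T_\delta\le KN_\delta$ almost surely.*

*(b) Against any $(g,\beta)$-regular user, the quantity*
$$\limsup_{\delta\to0}\frac{g(N_\delta)}{\log(1/\delta)}$$
*is almost surely finite. On Gaussian instances it is almost surely at most $C^*$.*

For the $\alpha$-user and Gaussian rewards, this reads
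$$T_\delta\le\delta^{-\kappa/\alpha+o(1)},\qquad \kappa=\max_{i\ne*}\frac{\Delta_i^2}{2I(\Delta_i/2)}.$$
Theorem 2 will show that $C^*$, and hence $\kappa$, cannot be improved. Table 1 compares three states of knowledge about the same user.

**Table 1.** Recommendations needed against the $\alpha$-user.

| What the system knows | Recommendations | Source |
|---|---|---|
| The model of Yao et al., with $\alpha$ and $\rho_0$ | $O(\delta^{-1/\alpha})$ | Yao et al. (2022a) |
| Only (A1) and (A2) | $\delta^{-\kappa/\alpha+o(1)}$ | Theorems 1 and 2 |
| The model of Yao et al., without the range of $\rho_t$ | $\exp(\Omega(1/\delta))$ | Theorem 3 |

The next lemma collects the properties of ladder epochs that we need. All proofs are in the appendices.

**Lemma 2.**

*(a) For $\theta>0$, $\ell_\theta$ is nonincreasing and $e^{-m\theta^2/2}\le\ell_\theta(m)\le2e^{-(m-1)\theta^2/2}$.*

*(b) $\mathbb E\tau_\theta$ and $D(\theta,\theta')$ are finite and continuous for $\theta>0$ and $\theta'\in\mathbb R$.*

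*(c) $0<I(\theta)\le\theta^2/2$. Also, $I(\theta)\sim\theta^2/2$ as $\theta\to0$, and $I(\theta)\to\log2$ as $\theta\to\infty$.*

Thus $\kappa\ge4$, and $\kappa\to4$ when all gaps tend to zero. In that regime, giving up the user model raises the bound of Yao et al. to the fourth power. When the largest gap $\Delta_{\max}$ grows, $\kappa\sim\Delta_{\max}^2/(2\log2)$. This reverses the usual role of the gaps. The user rarely retries a very poor arm, and each retry yields only about one bit of evidence.

### 3.1 Upper Bound on the Error Probability

Axiom (A2) compares a run with empirical means that the system cannot see. A sweep without acceptances shows that the incumbent has the largest of them, and its mean is accurate because it has many samples.

**Lemma 3.** *Against a consistent user, at the start of any turn in which* ready *is true, every empirical mean is at most $\max\{\hat\mu_{b,n_b-1},\hat\mu_{b,n_b}\}$.*

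With high probability, a recorded run of the best arm therefore cannot end before its average noise is at most $\epsilon(n_b-1)$. The denominator in $E_i$ pays for this slack.

**Lemma 4.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. noise variables of one arm. For $\epsilon\ge0$, let $\tau^\epsilon=\inf\{m\ge1:\sum_{l\le m}\xi_l\le m\epsilon\}$. Every bet satisfies $\mathbb E\ell(\tau^\epsilon)\le1+\epsilon\|\ell\|$.*

The user may prolong a run in any way she likes. Since bets are nonincreasing, this only lowers the evidence, so $E_*$ is dominated by a supermartingale.

### 3.2 Upper Bound on the Stopping Time

By (1), BAIL stops whenever the incumbent changes finitely often and every other arm has infinitely many runs of bounded average length. Indeed, $\epsilon(n_b-1)$ then tends to zero, and a small $s$ makes the evidence diverge. For regular users, the next two lemmas describe the infinite interaction more precisely.

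**Lemma 5.** *Against a $(g,\beta)$-regular user, almost surely $*$ is eventually the permanent incumbent, $n_*\sim N$, and $n_i\sim g(N)\Delta_i^{-1/\beta}$ for all $i\ne*$.*

We may give each run its own infinite i.i.d. noise sequence, of which it uses an initial segment. This does not change the law of the interaction.

**Lemma 6.** *In the setting of Lemma 5, fix $i\ne*$ and $0<\theta<\beta\Delta_i$. Let $(\xi_{k,l})_{l\ge1}$ be the noise sequence of the $k$-th run of $i$. Almost surely, for all large $k$, this run has length at most*
$$\tilde\tau_k=\inf\Big\{m\ge1:\sum_{l\le m}(\xi_{k,l}-\theta)\le0\Big\}.$$

With Gaussian noise, each acceptance of arm $i$ therefore adds about $I(\beta\Delta_i)$ to $\log E_i$. Together with Lemma 5, this gives $C^*$.

### 3.3 The Lower Bounds

BAIL ignores the waiting times between runs and the order in which arms are retried. Our second main result shows that neither this information nor another recommendation strategy improves the constant.

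**Theorem 2.** *Fix a Gaussian instance and a $(g,\beta)$-regular user. There is $c>0$ such that the following holds for every $0<\gamma<C^*$ and all sufficiently small $\delta$. For every $\delta$-sound algorithm, some labeling of the arms gives*
$$\mathbb P\big(g(N_\delta)>\gamma\log(1/\delta)\big)\ge c.$$

*Proof sketch.* With constant probability, the best arm is tried first and keeps its lead forever. The user then eventually rejects arm $i$ only at ladder epochs of a walk with drift close to $-\beta\Delta_i$, whatever the system does. We build a second world in which $i$ is best. There the user waits for the ladder epochs of her real rewards and replaces each completed block by a fictitious block of the same length from the first world. She is consistent, and apart from an initial segment, only block lengths enter the likelihood ratio. This limits the information to about $I(\beta\Delta_i)$ per acceptance. Appendix C gives the full proof. ∎

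The algorithm in Theorem 2 may be tailored to $g$, $\beta$ and the gaps. Hence $C^*$ is the smallest constant attainable with probability tending to one on all labelings.

Every user of Yao et al. satisfies (A1), but a falling $\rho_t$ can violate (A2). Allowing this changes the cost from polynomial to exponential.

**Theorem 3.** *Fix $\alpha>0$ and a two-armed Gaussian instance. There is $c>0$ such that the following holds for all sufficiently small $\delta$. Suppose an algorithm errs with probability at most $\delta$ on all two-armed Gaussian instances, against all users of Yao et al. with parameter $\alpha$ and any range $[\rho_0,\rho_1]\subset(0,\infty)$. Then, against the $\alpha$-user, some labeling of the fixed instance gives $\mathbb P(T_\delta>e^{c/\delta})\ge c$.*

## 4 Discussions and Future Work

A system can certify a learning user's best item without any bound on how well she learns. It suffices that she keeps her favorite, stays with a winner, and keeps giving rejected items short second chances. For regular users and Gaussian rewards we have found the exact asymptotic price. Three questions remain.

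**Finite confidence levels.** Our error guarantee holds for every $\delta$, but the bound on the stopping time is asymptotic. It involves a random initial period, independent of $\delta$, that can be very long if the best arm starts badly. We do not bound its tail or the expected stopping time.

**Intermediate knowledge.** The factor $4$ is the price of soundness against all consistent users. It may shrink if the widths are known to be $\sqrt{\Gamma_t/n_j}$ for some nondecreasing $\Gamma_t$.

**Other noise and occasional mistakes.** We use symmetric continuous noise and exact compliance with the axioms. The optimal constants for discrete rewards, and for users who sometimes answer at random, are open.

## Appendix A. Omitted Proofs from Sections 2 and 3

Throughout, $S_n$ is the sum of the first $n$ rewards of the arm $i$ under discussion.

### A.1 Proof of Lemma 1

Let $L=\max_{j\ne i}lcb_j\le\Lambda_i$. A rejection gives $\hat\mu_i\le ucb_i\le L$, which proves (A1).

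For (A2), let $n$ and $n'$ be the counts of $i$ at steps $s$ and $t$. If $n=0$, apply (A1). Otherwise $L(s)\ge L(t)$, because the other arms' means are unchanged and their widths have not decreased. The two decisions give
$$S_n+nw_i(s)>nL(s)\ge nL(t),\qquad S_{n'}+n'w_i(t)\le n'L(t).$$
Since $n'w_i(t)\ge nw_i(s)$, subtraction yields $S_{n'}-S_n<(n'-n)L(t)\le(n'-n)\Lambda_i$. The same argument applies if $L$ is the lower bound of one fixed other arm.

For the converse, cut the history after every rejection and at every change of recommended arm. On a piece with arm $i$, set $w_j=0$ for tried $j\ne i$ and keep $n_iw_i$ equal to a constant $u$. Put $u_n=n\Lambda_i-S_n$. The interval rule accepts at count $n\ge1$ exactly when $u>u_n$. If the piece ends with a rejection at count $n'$, the strict axioms say that $u_{n'}$ is positive and exceeds all earlier $u_n$ in the piece. Take $u=u_{n'}$. If there is no rejection, take $u$ large. ∎

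### A.2 Proof of Lemma 2

(a) Let $U_m=Z_1+\dots+Z_m$. A Gaussian change of measure gives
$$\ell_\theta(m)=e^{-m\theta^2/2}\,\mathbb E\big[e^{-\theta U_m}\mid\tau_0=m\big].\tag{2}$$
The lower bound follows because $U_m\le0$ when $\tau_0=m$.

Let $\phi$ be the standard normal density and $f_m$ the sub-density of $U_m$ on $\{\tau_0\ge m\}$. Then $f_1=\phi$ and $f_{m+1}(x)=\int_0^\infty f_m(y)\phi(x-y)\,dy$. We claim that $f_{m+1}/f_m$ is nondecreasing. For $m=1$, this ratio is $\int_0^\infty\phi(y)e^{xy-y^2/2}dy$, which increases in $x$. In general,
$$\frac{f_{m+2}(x)}{f_{m+1}(x)}=\int\frac{f_{m+1}(y)}{f_m(y)}\,\nu_x(dy),\qquad \nu_x(dy)\propto f_m(y)e^{xy-y^2/2}\mathbf 1_{y>0}\,dy.$$
The probability measures $\nu_x$ increase stochastically in $x$, so the claim follows by induction.

Given $\tau_0=m$, the density of $U_m$ is proportional to $f_m\mathbf 1_{x\le0}$. By the claim, this law increases stochastically in $m$. The expectation in (2) is therefore nonincreasing in $m$. Hence $\ell_\theta$ is nonincreasing and $\ell_\theta(m)\le e^{-(m-1)\theta^2/2}\ell_\theta(1)$. Finally, $\ell_\theta(1)=2p_\theta(1)\le2$.

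(b) Each $p_\theta(m)$ is continuous in $\theta$. By (a), it decays geometrically in $m$, locally uniformly in $\theta>0$. Confining the walk to $(0,1)$ for $m-1$ steps and then moving it below zero shows that $p_{\theta'}(m)\ge a^m$ for some $a>0$, locally uniformly in $\theta'\in\mathbb R$. The logarithm in $D$ is thus $O(m)$, and dominated convergence applies.

(c) Since $p_\theta(1)\ne p_0(1)$, we have $I(\theta)>0$. By Wald's identity, the divergence between the laws of the whole stopped paths is $\theta^2\mathbb E\tau_\theta/2$. Data processing gives $I(\theta)\le\theta^2/2$.

For any $s\in(0,1)$, $h_sp_0$ is a probability distribution, so $D(\theta,0)\ge\mathbb E\log h_s(\tau_\theta)$. Put $v=1/\mathbb E\tau_\theta$ and $s=v/2$. By (F2), $v\sim\sqrt2\,\theta$ as $\theta\to0$, and so
$$I(\theta)\ge\log(1-s^2)-v\log(1-s)\sim v^2/4\sim\theta^2/2.$$

As $\theta\to\infty$, we have $\ell_\theta(1)\to2$, while (a) gives $\ell_\theta(m)\to0$ for $m\ge2$ and $\mathbb E\tau_\theta\to1$. Bounded convergence in $D(\theta,0)=\sum_mp_0(m)\ell_\theta(m)\log\ell_\theta(m)$ gives the limit $\log2$. ∎

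### A.3 Proof of Lemma 3

Almost surely, distinct arms never have equal empirical means. If step 1 has no acceptance, all arms other than $b$ are rejected with the same empirical means in force. By (A1), $b$ has the strictly largest mean, so it is accepted in step 2. The asserted bound holds immediately afterwards.

Until the next acceptance of $b$ or the end of the epoch, each turn changes only the mean of its own arm $i$ and ends in a rejection. At that point $\hat\mu_i\le\Lambda_i$ by (A1), so the bound is preserved. ∎

### A.4 Proof of Lemma 4

We have $\tau^\epsilon\le\tau^0$, and $\mathbb E\ell(\tau^0)=1$ by (F1). If $\tau^\epsilon=m<\tau^0$, then $0<\sum_{l\le m}\xi_l\le m\epsilon$. The sum has density at most $1$, so this event has probability at most $m\epsilon$. Thus $\mathbb E\ell(\tau^\epsilon)\le1+\sum_m m\epsilon\,\ell(m)$. ∎

### A.5 Proof of Lemma 5

Every sweep is finite and contains an acceptance, so $N\to\infty$. Between turns, the incumbent has the largest count. An arm with bounded count would therefore eventually get a turn in every sweep. Its upper bound would tend to infinity while all empirical means stay bounded, so it would be accepted again. Hence all counts diverge and $\hat\mu_j\to\mu_j$ for all $j$.

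By (A1), arm $*$ is eventually never rejected. From then on, it is the incumbent just after its index is processed in each sweep. A turn raises the largest count by at most one, so $n_*\ge\max_jn_j-K\ge N/K-K$. It follows that $lcb_*\to\mu_*$, and $lcb_*$ is eventually the largest lower bound.

An acceptance of $i\ne*$ now requires $(g(N)/n_i)^\beta\ge\Delta_i-o(1)$. As $g$ is nondecreasing,
$$n_i\le(1+o(1))\,g(N)\Delta_i^{-1/\beta}\le N^{o(1)}.$$
Thus $n_*\sim N$ and the incumbent stops changing. A sweep then has at most $N^{o(1)}$ steps, during which $g$ changes by $o(1)$. Each sweep contains a rejection of $i$, which requires $(g(N)/n_i)^\beta\le\Delta_i+o(1)$. This gives the matching lower bound on $n_i$. ∎

### A.6 Proof of Lemma 6

Eventually, arm $i$ is accepted exactly when
$$W:=n_i(ucb_i-lcb_*)=S_{n_i}+g(N)^\beta n_i^{1-\beta}-n_i\,lcb_*>0.$$
Almost surely, the first $n$ rewards of each arm are $O(\log n)$ in absolute value. By Lemma 5 and regularity, one step therefore changes $lcb_*$ and $g(N)^\beta$ by at most $N^{-1+o(1)}$.

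Each turn of $i$ ends with $W\le0$. There are at most $N^{o(1)}$ steps before its next turn, and $n_i\le N^{o(1)}$. So every run starts with $W\le o(1)$. An acceptance of $i$ with noise $\xi$ changes $W$ by
$$\mu_i+\xi+(1-\beta)\big(g(N)/n_i\big)^\beta-\mu_*+o(1)=\xi-\beta\Delta_i+o(1).$$
Eventually all these error terms are below $(\beta\Delta_i-\theta)/2$. After $m\ge1$ acceptances in run $k$, we then have $W\le\sum_{l\le m}(\xi_{k,l}-\theta)$. The run therefore ends by $\tilde\tau_k$. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** Each sweep has at least one acceptance and at most $K-1$ rejections, so $T_\delta\le KN_\delta$.

Let $\mathcal G$ be the event that $\hat\mu_{j,n}\le\mu_j+\epsilon(n)$ for all $j$ and $n$. The sub-Gaussian tail bound gives $\mathbb P(\mathcal G^c)\le\delta/2$.

Fix $r$. Call a run of arm $*$ *eligible* if it starts in epoch $r$ with *ready* true. If its $k$-th run is eligible, let $\epsilon_k=\epsilon(n_b-1)$, and let $\tau'_k$ be the time $\tau^{\epsilon_k}$ of Lemma 4 for that run's noise sequence. Eligibility and $\epsilon_k$ are determined before any of this sequence is seen. Consider the filtration that reveals the entire sequence just after the decision that starts the run. By Lemma 4,
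$$M_k=\sum_{\ell\in\mathcal L}\omega(\ell)\prod_{\substack{j\le k\\ j\text{ eligible}}}\frac{\ell(\tau'_j)}{1+\epsilon_j\|\ell\|}$$
is a nonnegative supermartingale with $M_0=1$. Ville's inequality gives
$$\mathbb P\Big(\sup_kM_k\ge\frac{2r(r+1)}\delta\Big)\le\frac{\delta}{2r(r+1)}.$$

Suppose $\mathcal G$ holds and BAIL outputs $b\ne*$ in epoch $r$. Every eligible run so far ended in a rejection, since otherwise the epoch would have ended. By (A2) and Lemma 3, the average reward of eligible run $j$ is at most $\mu_b+\epsilon_j\le\mu_*+\epsilon_j$. Its length is therefore at least $\tau'_j$. Bets are nonincreasing, so
$$\sup_kM_k\ge E_*\ge2r(r+1)/\delta.$$
Summing over $r$ and adding $\mathbb P(\mathcal G^c)$ bounds the error probability by $\delta$.

**Part (b).** Fix $i\ne*$ and a rational $\theta\in(0,\beta\Delta_i)$. The variables $\tilde\tau_k$ of Lemma 6 are i.i.d. with geometrically decaying tails. Let $\bar\tau$ be their mean. Choose $\ell\in\mathcal L$ such that $a_i:=\mathbb E\log\ell(\tilde\tau_1)/\bar\tau$ is positive. By (1), any $h_s\in\mathcal L$ with $s\le1/(2\bar\tau)$ will do. In the Gaussian case take $\ell=\ell_\theta$, for which $a_i=I(\theta)$.

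By Lemma 5, there is a final epoch, and all but finitely many runs of $i$ are recorded in it. Let $\epsilon_j$ be the correction recorded for run $j$. By Lemma 6 and the strong law, after $k$ runs,
$$n_i\le(1+o(1))k\bar\tau,\qquad \log E_i\ge(a_i-o(1))k\bar\tau-\|\ell\|\sum_j\epsilon_j.$$
At the end of run $j$ we have $j\le n_i\le N^{o(1)}$, so $n_*-1\ge j^4$ for large $j$. Therefore $\sum_j\epsilon_j=O(\sqrt{\log(2K/\delta)})$. Lemma 5 now gives, at the ends of sweeps,
$$\log E_i\ge(a_i-o(1))\,g(N)\Delta_i^{-1/\beta}-O\big(\sqrt{\log(2K/\delta)}\big).$$
The $o(1)$ term, the implied constant and the final epoch number are random, but none depends on $\delta$. Since $g$ changes by $o(1)$ per sweep,
$$\limsup_{\delta\to0}\frac{g(N_\delta)}{\log(1/\delta)}\le\max_{i\ne*}\frac{\Delta_i^{1/\beta}}{a_i}\quad\text{almost surely}.$$
In the Gaussian case, let $\theta\uparrow\beta\Delta_i$ for each $i$ and use Lemma 2(b). ∎

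## Appendix C. Proof of Theorem 2

Draw in advance a table $(X_{j,n})$, where $X_{j,n}$ is the $n$-th reward of arm $j$.

### C.1 An event on which the best arm always leads

Let $d=\frac14\min_{j\ne*}\Delta_j$. Since $g(N)=o(N)$, we can choose a positive integer $C$ and then $A>0$ such that, for all $N,n\ge1$,
$$K\big(1+g(N)d^{-1/\beta}\big)\le\frac{N+C}2,\qquad\Big(\frac{g(2n+C)}n\Big)^\beta\le d+\frac An.$$
Let $G$ be the event that, for all $n\ge1$ and $j\ne*$,
$$\hat\mu_{j,n}\le\mu_*-3d,\qquad\hat\mu_{*,n}\ge\mu_*-d+A/n.$$
Then $\mathbb P(G)>0$. Indeed, the arms are independent, the first reward of $*$ can be arbitrarily large, and by (F2) a walk with drift $d$ stays positive with positive probability.

Let $H$ be the event that $G$ holds and $*$ is recommended first. Some label is recommended first with probability at least $1/K$, independently of the table. Give that label to $*$. Then $\mathbb P(H)\ge q:=\mathbb P(G)/K$, and $q$ depends on neither the algorithm nor $\delta$.

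**Lemma 7.** *On $H$, at every step after the first,*
$$n_j\le1+g(N)d^{-1/\beta}\ \ (j\ne*),\qquad N\le2n_*+C,\qquad lcb_*\ge\mu_*-2d.$$
*Hence $*$ is never rejected, and $j\ne*$ is rejected exactly when $ucb_j\le lcb_*$.*

*Proof.* We use induction on the step. While the third bound holds, a tried arm $j\ne*$ is accepted only if $w_j>d$. This gives the first bound at the next step. The first bound implies the second by the choice of $C$, and the second implies the third by the choice of $A$. The last sentence follows from $lcb_j\le\mu_*-3d<lcb_*$. ∎

### C.2 Rejections occur at ladder epochs

Let $i$ attain the maximum in $C^*$. For $\eta>0$, put $\theta=\beta\Delta_i+\eta$ and $J=D(\theta,-2\eta)$. By Lemma 2 and $\gamma<C^*$, we can fix $\eta$ so small that $J>0$,
$$\mu_i+\theta\le\mu_*-\eta,\qquad\text{and}\qquad(1+\eta)^3\,\gamma\,\Delta_i^{-1/\beta}\frac{J}{\mathbb E\tau_\theta}<1.\tag{3}$$
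Let $V_n=S_n-n(\mu_i+\theta)$. Let $0=\sigma_0<\sigma_1<\cdots$ be its ladder epochs, the times at which it reaches a new minimum. They cut the rewards of $i$ into i.i.d. *blocks* whose lengths have law $p_\theta$.

**Lemma 8.** *There is a random $n_0$, determined by the table and almost surely finite on $G$, such that on $H$ the following hold whenever $n_i\ge n_0$:*

1. *$\hat\mu_*\ge\mu_*-\eta$;*
2. *$n_i\le(1+\eta)g(N)\Delta_i^{-1/\beta}$;*
3. *if $i$ is rejected, then $n_i$ is a ladder epoch.*

*Proof.* Consider a step $t$ with $n_i=n$. All error terms below are for $n\to\infty$, with bounds that depend on the table but not on the algorithm. For $n/2\le m<n$, let $s$ be the step at which $i$ was accepted with count $m$.

By Lemma 7, $n/2\le1+g(N(s))d^{-1/\beta}$. Hence $N(s)$, and with it $n_*(s)$, exceeds any fixed power of $n$ when $n$ is large. We also have $|\hat\mu_{*,u}-\mu_*|=O(u^{-1/4})$ almost surely, and $w_*\le N^{-\beta+o(1)}$. Thus both $\hat\mu_*$ and $lcb_*$ equal $\mu_*+o(1/n)$ at steps $s$ and $t$. This proves item 1.

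The acceptance at $m=n-1$ gives $(g(N(t))/n)^\beta\ge\Delta_i-o(1)$, which proves item 2.

Now suppose $i$ is rejected at step $t$. Subtract the inequalities for the decisions at $s$ and $t$, and use the monotonicity of $g$ and the concavity of $x^{1-\beta}$:
$$\begin{aligned}
S_n-S_m&<n\,lcb_*(t)-m\,lcb_*(s)-g(N(t))^\beta\big(n^{1-\beta}-m^{1-\beta}\big)\\
&\le(n-m)\big(\mu_*-(1-\beta)\Delta_i+o(1)\big)\\
&=(n-m)\big(\mu_i+\beta\Delta_i+o(1)\big).
\end{aligned}$$
So $V_n<V_m$ for large $n$ and $n/2\le m<n$. For $m<n/2$, the strong law gives $V_n-V_m\le-\theta n/2+o(n)<0$. This proves item 3. ∎

Fix $k_0\ge1$ with $\mathbb P(G\cap\{n_0>k_0\})\le q/4$. Define a response rule $R$, using the regular widths, as follows.

- Always accept $*$.
- Accept $i$ if $n_i>\sigma_{k_0}$ and either $n_i$ is not a ladder epoch or $\hat\mu_*<\mu_*-\eta$.
- In all other cases, reject $j\ne*$ exactly when $ucb_j\le lcb_*$.

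While $*$ is untried, $R$ accepts everything. By Lemmas 7 and 8, the regular user agrees with $R$ on $H\cap\{n_0\le k_0\}$.

### C.3 A consistent user for whom arm $i$ is best

In the second world, arm $i$ has rewards $Y_n\sim\mathcal N(\mu_*+\eta,1)$ and the other arms are unchanged. The symbols $*$, $\mu_*$ and $\mu_i$ keep their values from the first world. The user builds a fictitious sequence $(X_{i,n})$ in two stages.

1. She sets $X_{i,n}=Y_n$ until this sequence has completed $k_0$ blocks.
2. She cuts the later real rewards into consecutive segments, each ending when its own running average is first at most $\mu_*-\eta$. When a segment of length $m$ ends, she appends to $(X_{i,n})$ an independent first-world block conditioned to have length $m$.

She responds by applying $R$ to the fictitious sequence. This requires no knowledge of the future. Inside a segment, $R$ accepts $i$, and its decisions on other arms do not use the rewards of $i$.

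*This user is consistent.* Rejections of arms other than $i$, and rejections of $i$ with $n_i\le\sigma_{k_0}$, are covered by the proof of Lemma 1 with $L=lcb_*$. Any later rejection of $i$ occurs at the end of a segment, with $\hat\mu_*\ge\mu_*-\eta$. Every suffix of a completed segment has average at most $\mu_*-\eta$. Every suffix of one of the first $k_0$ blocks has average at most $\mu_i+\theta\le\mu_*-\eta$. So every suffix of the real reward history of $i$, including the whole history, has average at most $\mu_*-\eta\le\Lambda_i$. This gives (A1) and (A2).

### C.4 Change of measure

Let
$$k=\Big\lceil(1+\eta)^2\,\gamma\,\Delta_i^{-1/\beta}\,\frac{\log(1/\delta)}{\mathbb E\tau_\theta}\Big\rceil,$$
which exceeds $k_0$ for small $\delta$. Let $F$ be the event that the algorithm, run against $R$, outputs $*$ with $n_i\le\sigma_k$. This event is determined by the algorithm's random seed, the other arms' rewards, and the first $k$ blocks of $(X_{i,n})$.

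In the second world, segment lengths have the defective law $p_{-2\eta}$. Given its length, a fictitious block has the first-world law. Restrict the second-world law of the variables determining $F$ to the event that all $k$ blocks are finite. Its density with respect to the first-world law is
$$Q_k=Q_0\prod_{l=k_0+1}^k\frac{p_{-2\eta}(\sigma_l-\sigma_{l-1})}{p_\theta(\sigma_l-\sigma_{l-1})},$$
where $Q_0>0$ is the Gaussian likelihood ratio of the first $\sigma_{k_0}$ rewards. In the first world, $k^{-1}\log Q_k\to-J$ almost surely.

The output $*$ is wrong in the second world, so soundness gives $\mathbb E[Q_k\mathbf 1_F]\le\delta$. Therefore
$$\mathbb P(F)\le\delta e^{(1+\eta)kJ}+\mathbb P\big(Q_k<e^{-(1+\eta)kJ}\big).$$
As $\delta\to0$, the first term vanishes by (3) and the second by the strong law. Neither depends on the algorithm.

Finally, suppose that $H$ holds, $n_0\le k_0$, and $g(N_\delta)\le\gamma\log(1/\delta)$. By Lemma 8, at the stopping time,
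$$n_i\le\max\{k_0,\ k\,\mathbb E\tau_\theta/(1+\eta)\}.$$
The right side is at most $\sigma_k$ with probability tending to one. In that case, either the output is wrong or $F$ occurs. Hence, uniformly over algorithms,
$$\mathbb P\big(H\cap\{g(N_\delta)\le\gamma\log(1/\delta)\}\big)\le q/4+\delta+o(1)\le q/2$$
for small $\delta$. Since $\mathbb P(H)\ge q$, the theorem holds with $c=q/2$. ∎

## Appendix D. Proof of Theorem 3

Call the arms $*$ and $i$. Take $d$, $H$, $q$ and the labeling from Appendix C.1 for the $\alpha$-user. For a constant $c_0>0$ chosen below, set
$$M=\lfloor c_0/\delta\rfloor,\qquad T_0=\big\lfloor e^{d^2(M-1)/(2\alpha)}\big\rfloor,\qquad\varepsilon=M^{-1/2}.$$
Let $F$ be the event that the algorithm outputs $*$ by step $T_0$, with $*$ never rejected and $n_i\le M$. By Lemma 7,
$$\mathbb P(H\cap\{T_\delta\le T_0\})\le\mathbb P(F)+\delta.\tag{4}$$

Consider a second Gaussian instance in which $*$ has mean $0$ and $i$ has mean $\varepsilon$. Let $B$ be the event that its empirical means satisfy $\hat\mu_{*,n}>-\varepsilon$ for all $n$, and $\hat\mu_{i,n}<-\varepsilon$ for all $n\le M$. By symmetry, Lemma 2(a), (F1) and (F2),
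$$\mathbb P(B)=\mathbb P(\tau_{-\varepsilon}=\infty)\,\mathbb P(\tau_{2\varepsilon}>M)\ge\frac{e^{-4}\,\mathbb P(M<\tau_0\le2M)}{\mathbb E\tau_\varepsilon}\ge\frac{c_1}M$$
for an absolute constant $c_1>0$ and all large $M$.

Let $B'$ be the part of $B$ on which the first $T_0$ rewards of both arms are smaller than $\sqrt{2\alpha\log(\rho_1)/T_0}$ in absolute value. Choose $\rho_1>1$ so large that $\mathbb P(B')\ge\mathbb P(B)/2$.

The user in the second instance privately draws an independent reward table from the first instance. Before each step, she checks whether the $\alpha$-user, with that table and the current counts, would reject $i$. If so, she sets $\rho_t=1/T_0$. Otherwise she sets $\rho_t=\rho_1$. For each fixed table she is a user of Yao et al., so averaging over tables bounds the error probability by $\delta$.

On $B'$, consider a step up to $T_0$ with $n_i\le M$. The first choice gives $\Gamma_t=0$, so she would reject $i$ and accept $*$. The second choice makes her accept both arms. Thus, if $B'$ holds and the simulated interaction lies in $F$, the real interaction coincides with it, and the algorithm wrongly outputs $*$. These two events are independent, so
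$$\delta\ge\mathbb P(F)\,\frac{c_1}{2M}.$$
Taking $c_0=qc_1/8$ gives $\mathbb P(F)\le q/4$. By (4), $\mathbb P(T_\delta>T_0)\ge q/2$ for small $\delta$. Since $\log T_0=\Omega(1/\delta)$, the theorem follows. ∎
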